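# A Sharp Doubly Exponential Bound for the Linearized Constraint in the Dirichlet Boundary Control of Navier–Stokes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential quadratic programming (SQP) methods for the boundary control of steady Navier–Stokes flow require the solution of the state equation linearized at a velocity field $\mathbf u$. This paper determines how large the smallest solution can be when the right hand side has norm one and $\mathbf u$ is not small. On a smooth bounded domain in two or three dimensions, the worst case over all divergence free fields with $\|\mathbf u\|_{L^\infty}\le\nu R$ lies between $\exp(\exp(cR))$ and $\exp(\exp(CR))$ for large $R$. If the maximum norm is replaced by the Hölder norm of exponent $s\in(0,1/2]$, the logarithm of the worst case has the exact order $R^{1/s}$. The lower bounds are the main result. They are realized by smooth, compactly supported flows driven by a body force, and they persist if the whole boundary is controlled. The same flows give doubly exponential lower bounds for Lagrange multipliers at stationary points and for the cost of null controls of the linearized evolution problem.

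**Keywords:** Optimal flow control, Navier–Stokes equations, constraint qualification, Carleman estimates, quantitative unique continuation.

## 1 Introduction

We study the conditioning of the constraints in the boundary control problem

$$\min\ \mathcal J(\mathbf u,\mathbf g) \tag{1}$$

subject to

$$-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla p=\mathbf f,\qquad \operatorname{div}\mathbf u=0\qquad\text{in }\Omega, \tag{2}$$

$$\mathbf u=\mathbf b\ \text{ on }\Gamma\setminus\Gamma_c,\qquad \mathbf u=\mathbf b+\mathbf g\ \text{ on }\Gamma_c. \tag{3}$$

Here $\Omega\subset\mathbb R^N$, $N=2,3$, is a bounded connected Lipschitz domain with boundary $\Gamma$. The control $\mathbf g$ acts on a nonempty, relatively open set $\Gamma_c\subset\Gamma$.

Heinkenschloss [9] formulated an SQP method for (1)–(3) in function space. Its analysis rests on [9, Thm. 3.3], which states that the linearized constraint is surjective if $\kappa^2\|\nabla\mathbf u\|_{L^2}<\nu$, where $\kappa$ is an imbedding constant. The theorem also gives a right inverse with norm of order $(\nu-\kappa^2\|\nabla\mathbf u\|_{L^2})^{-1}$. As recalled in [9], the argument in [8] avoids the smallness condition by compactness and a perturbation of the domain, but it yields no estimate. We ask what the best possible estimate is once smallness is dropped.

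Surjectivity itself is a matter of unique continuation for the adjoint equation, which goes back to Fabre and Lebeau [6]. Quantitative versions use Carleman weights of the form $\exp(\tau e^{\mu\eta})$. Because of the pressure, a convection term with a merely bounded coefficient is absorbed by taking the *inner* parameter $\mu$ at least of the order of the Reynolds number $R=\|\mathbf u\|_{L^\infty}/\nu$. The resulting constants are doubly exponential. This is explicit in the stability estimates of Badra, Caubet and Dardé [2, (1.5), (1.6)] for the Oseen equations; see [7] for the evolution problem. For the scalar operator $\Delta+\mathbf u\cdot\nabla$ the corresponding constants are only $\exp(CR^2)$, cf. [4]. One might therefore suspect that the second exponential is an artifact of the method.

We show that it is not. Let $\mathcal K(\mathbf u)$ be the best constant in the solvability estimate for the linearized constraint. On smooth domains and for large $R$ we prove

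$$\exp(e^{cR})\ \le\ \sup\{\mathcal K(\mathbf u):\ \operatorname{div}\mathbf u=0,\ \|\mathbf u\|_{L^\infty}\le\nu R\}\ \le\ \exp(e^{CR}). \tag{4}$$

We also find the sharp order in the classes $C^{0,s}$, $0<s\le1/2$. The upper bounds follow by known methods from the Carleman estimate of Imanuvilov and Puel [10]. The lower bounds appear to be new.

The lower bounds come from an adjoint state which decays by passing repeatedly from one Fourier mode to a higher one. This device goes back to Pliś [13] and Meshkov [12]. It was used in [5] to prove optimality of observability constants for systems with potentials, and in [4] for complex drifts. In [11] it gives doubly exponential decay for elliptic equations with variable leading coefficients and for parabolic equations.

In examples of Meshkov's type a lower order coefficient is obtained by dividing the error by the solution or its gradient. That is not possible here. The only coefficient at our disposal is one real, divergence free field, and it enters both convection terms. We therefore treat the adjoint equation as an underdetermined system for the adjoint state and the flow together. As in Corvino's gluing method [3], solvability follows because an overdetermined dual system has only the trivial solution. Uniformity of the estimates is proved by a limit operator argument, cf. [14].

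Section 2 states the results and proves the upper bounds. The flows are constructed in § 3. Consequences for Lagrange multipliers and for null controls are drawn in § 4.

## 2 Solvability of the Linearized Constraint

### 2.1 Notation and Main Results

We use the spaces

$$\mathbf V=\{\mathbf v\in\mathbf H^1_0(\Omega):\operatorname{div}\mathbf v=0\},\qquad \mathbf G=\Big\{\mathbf g\in\mathbf H^1_0(\Gamma_c):\int_{\Gamma_c}\mathbf g\cdot\mathbf n=0\Big\}$$

with their $H^1$ norms. Let $\mathbf W$ consist of the divergence free $\mathbf w\in\mathbf H^1(\Omega)$ whose trace is the extension by zero of some $\mathbf g\in\mathbf G$. Set $\|\mathbf w\|_{\mathbf W}=\|\mathbf w\|_{H^1}+\|\mathbf g\|_{\mathbf G}$. An element of $\mathbf W$ is a step in the state together with the corresponding step in the control.

Write $D(\mathbf v)=\frac12(\nabla\mathbf v+\nabla\mathbf v^\top)$. The derivative of the constraint at a divergence free $\mathbf u\in\mathbf H^1(\Omega)$ is the operator $\mathbf C'(\mathbf u):\mathbf W\to\mathbf V'$ given by

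$$\begin{aligned}\langle\mathbf C'(\mathbf u)\mathbf w,\mathbf v\rangle&=\int_\Omega\nu\nabla\mathbf w:\nabla\mathbf v+\big((\mathbf w\cdot\nabla)\mathbf u+(\mathbf u\cdot\nabla)\mathbf w\big)\cdot\mathbf v\\&=\int_\Omega\nu\nabla\mathbf w:\nabla\mathbf v-2D(\mathbf v)\mathbf u\cdot\mathbf w .\end{aligned}\tag{5}$$

We define

$$\mathcal K(\mathbf u)=\nu\sup_{\|\mathbf r\|_{\mathbf V'}\le1}\ \inf\{\|\mathbf w\|_{\mathbf W}:\ \mathbf C'(\mathbf u)\mathbf w=\mathbf r\}.$$

This number depends on $\mathbf u$ and $\nu$ only through $\mathbf u/\nu$. It is finite exactly when $\mathbf C'(\mathbf u)$ is surjective. No right inverse has norm smaller than $\mathcal K(\mathbf u)/\nu$.

**Theorem 2.1** *Let $B\subset\mathbb R^N$, $N=2,3$, be an open ball. There are constants $C,\Lambda_0$ depending only on $B$, and $C_s$ depending only on $B$ and $s$, with the following property. For every $\Lambda\ge\Lambda_0$ there exist real divergence free fields $\mathbf u,\boldsymbol\lambda\in C_c^\infty(B)^N$ and a function $\theta\in C_c^\infty(B)$ such that*

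$$\|\mathbf u\|_{L^\infty}\le C\nu\log\Lambda,\qquad \|\mathbf u\|_{C^{0,s}}\le C_s\nu\Lambda^s\quad(0<s\le1), \tag{6}$$

*and the defect $\mathbf d=-\nu\Delta\boldsymbol\lambda-2D(\boldsymbol\lambda)\mathbf u+\nabla\theta$ in the adjoint equation satisfies*

$$\|\boldsymbol\lambda\|_{L^2}=1,\qquad\|\mathbf d\|_{L^2}\le\nu e^{-\Lambda}. \tag{7}$$

**Theorem 2.2** *Let $\Gamma$ be smooth. Let $\mathbf u\in\mathbf H^1(\Omega)$ be divergence free, and suppose that $\mathbf u/\nu=\mathbf u_1+\mathbf u_2$ in $\Omega$ with arbitrary fields $\mathbf u_1\in L^\infty(\mathbb R^N)^N$ and $\mathbf u_2\in W^{1,\infty}(\mathbb R^N)^N$. Put*

$$M_1=\|\mathbf u_1\|_{L^\infty},\qquad M_2=1+\|\mathbf u_2\|_{L^\infty}^2+\|\nabla\mathbf u_2\|_{L^\infty}.$$

*Then $\mathcal K(\mathbf u)\le\exp(CM_2e^{CM_1})$, where $C$ depends only on $\Omega$ and $\Gamma_c$.*

These theorems are proved in § 3 and § 2.2, respectively. To combine them, let $\mathcal K_s(R)$ be the supremum of $\mathcal K(\mathbf u)$ over all divergence free $\mathbf u\in\mathbf H^1(\Omega)$ with $\|\mathbf u\|_{C^{0,s}}\le\nu R$. For $s=0$ the $L^\infty$ norm is meant.

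**Theorem 2.3** *For all sufficiently large $R$,*

$$\mathcal K_0(R)\ge\exp(e^{cR}),\qquad \mathcal K_s(R)\ge\exp(cR^{1/s})\quad(0<s\le1).$$

*If $\Gamma$ is smooth, then also*

$$\mathcal K_0(R)\le\exp(e^{CR}),\qquad \mathcal K_s(R)\le\exp(CR^{1/s})\quad(0<s\le\tfrac12).$$

*The positive constants $c,C$ and the threshold for $R$ depend only on $\Omega$, $\Gamma_c$ and $s$.*

*Proof.* Apply Theorem 2.1 in a ball $B\subset\Omega$. By (5),

$$\langle\mathbf C'(\mathbf u)\mathbf w,\boldsymbol\lambda\rangle=\int_B\mathbf d\cdot\mathbf w\qquad\forall\,\mathbf w\in\mathbf W. \tag{8}$$

The functional $\mathbf r=(\boldsymbol\lambda,\cdot)_{L^2}$ has norm at most one. If $\mathbf C'(\mathbf u)\mathbf w=\mathbf r$, then (7) and (8) give $\nu\|\mathbf w\|_{L^2(B)}\ge e^\Lambda$. Hence $\mathcal K(\mathbf u)\ge e^\Lambda$. Take $\Lambda=e^{R/C}$ or $\Lambda=(R/C_s)^{1/s}$.

For the upper bound with $s=0$, extend $\mathbf u$ by zero and take $\mathbf u_2=0$. For $s>0$, extend $\mathbf u/\nu$ to $\mathbb R^N$ with Hölder norm at most $CR$, and let $\mathbf u_2$ be its mollification at scale $R^{-1/s}$. Then $M_1\le C$ and $M_2\le C(R^2+R^{1/s})$. □

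The lower bound makes no use of the boundary values of $\mathbf w$, so it cannot be avoided by enlarging $\Gamma_c$ or changing the control space. The fields $\mathbf u$ are feasible states for $\mathbf b=\mathbf g=0$ and $\mathbf f=-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u$. They satisfy $\|\nabla\mathbf u\|_{L^2}\le C\nu\Lambda$. Thus any extension of the estimate in [9, Thm. 3.3] to large flows must grow at least exponentially in the quantity $\|\nabla\mathbf u\|_{L^2}/\nu$ used there.

In the rest of § 2 and in § 3 we normalize $\nu=1$.

### 2.2 Proof of the Upper Bound

Choose a nonempty open $\Gamma'\Subset\Gamma_c$ and a smooth bounded domain $\tilde\Omega\supset\Omega$ such that $\Gamma\setminus\Gamma'\subset\partial\tilde\Omega$ and $\tilde\Omega\setminus\overline\Omega$ contains balls $O_0\Subset O$. Let $\eta_0\in C^2(\overline{\tilde\Omega})$ be positive in $\tilde\Omega$, zero on $\partial\tilde\Omega$, and without critical points outside $O_0$. Put $\xi=e^{\mu\eta_0}$ and $dm=e^{2\tau\xi}dx$.

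The estimate of [10] reads as follows. There are $C,\mu_0,\tau_0\ge1$ such that for $\mu\ge\mu_0$, $\tau\ge\tau_0$, and every $v\in H^1(\tilde\Omega)$ with $\Delta v=G_0+\operatorname{div}G$ and $G_0,G\in L^2$,

$$\begin{aligned}\int_{\tilde\Omega}(|\nabla v|^2+\tau^2\mu^2\xi^2|v|^2)\,dm\le C\Big[&\tau^{1/2}e^{2\tau}\|v\|^2_{H^{1/2}(\partial\tilde\Omega)}+\int_{\tilde\Omega}\Big(\frac{|G_0|^2}{\tau\mu^2\xi}+\tau\xi|G|^2\Big)dm\\&+\int_{O_0}(|\nabla v|^2+\tau^2\mu^2\xi^2|v|^2)\,dm\Big].\end{aligned}\tag{9}$$

As in [2], we apply it to the vorticity and then to the velocity. Below, $T$ denotes quantities of the form $\exp(CM_2e^{CM_1})$. We extend $\mathbf u$ as $\mathbf u_1+\mathbf u_2$, and we let $\sigma(\mathbf w,\mathbf v)$ be the last integral in (5), taken over $\tilde\Omega$.

*Step 1: An estimate for the adjoint.* Let $\boldsymbol\lambda\in\mathbf V(\tilde\Omega)$, and let $E$ be the norm of $\sigma(\cdot,\boldsymbol\lambda)$ in $\mathbf V(\tilde\Omega)'$. We claim that

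$$\|\boldsymbol\lambda\|_{H^1(\tilde\Omega)}\le T\big(E+\|\boldsymbol\lambda\|_{H^1(O)}\big). \tag{10}$$

Define $\boldsymbol\lambda_1\in\mathbf V(\tilde\Omega)$ by $\int\nabla\mathbf w:\nabla\boldsymbol\lambda_1=\sigma(\mathbf w,\boldsymbol\lambda)$ for all $\mathbf w\in\mathbf V(\tilde\Omega)$. Then $\|\boldsymbol\lambda_1\|_{H^1}\le CE$. Set $\mathbf v=\boldsymbol\lambda-\boldsymbol\lambda_1$ and $\boldsymbol\omega=\nabla\mathbf v-\nabla\mathbf v^\top$. After $2\mathbf v\cdot\mathbf u_2$ is absorbed in the pressure, $\mathbf v$ solves the Stokes problem with right hand side

$$\mathbf F=2D(\boldsymbol\lambda_1)\mathbf u+2D(\mathbf v)\mathbf u_1+\boldsymbol\omega\mathbf u_2-2(\nabla\mathbf u_2)^\top\mathbf v .$$

In particular $\|\mathbf v\|_{H^2}\le C\|\mathbf F\|_{L^2}$, see [15]. Moreover $\Delta\omega_{ij}=\partial_iF_j-\partial_jF_i$ and $\Delta\mathbf v=\operatorname{div}\boldsymbol\omega$.

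Apply (9) to $\boldsymbol\omega$. Since $\xi\ge1$, the boundary term is at most $C\tau^{1/2}\int\xi|\mathbf F|^2dm$. Hence

$$\tau\int\xi^2|\boldsymbol\omega|^2dm\le C\mu^{-2}\int\xi|\mathbf F|^2dm+\text{local terms}.$$

Next apply (9) to $\xi^{1/2}\mathbf v$, with $G=\xi^{1/2}\boldsymbol\omega$ and $|G_0|\le C\xi^{1/2}(\mu|\nabla\mathbf v|+\mu^2|\mathbf v|)$. The term with $G_0$ is absorbed once $\tau$ exceeds a fixed constant, and we obtain

$$\int(\xi|\nabla\mathbf v|^2+\tau^2\xi^3|\mathbf v|^2)\,dm\le C\tau\int\xi^2|\boldsymbol\omega|^2dm+\text{local terms}.$$

Take $\tau=C_1M_2$ and $\mu=C_1(1+M_1)$, and let $I$ be the sum of the two left hand sides. The formula for $\mathbf F$ gives

$$I\le C\mu^{-2}\big(M_1^2+M_2/\tau+M_2^2/\tau^2\big)I+T\big(E^2+\|\mathbf v\|^2_{H^2(O_0)}\big).$$

The first term on the right is absorbed if $C_1$ is large. Interior regularity yields

$$\|\mathbf v\|_{H^2(O_0)}\le C\big(\|\mathbf F\|_{L^2(O)}+\|\mathbf v\|_{H^1(O)}\big)\le T\big(E+\|\boldsymbol\lambda\|_{H^1(O)}\big),$$

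and (10) follows.

*Step 2: Duality.* Extend $\mathbf r\in\mathbf V'$ to $\mathbf V(\tilde\Omega)$ with the same norm. By (10) and the Hahn–Banach theorem there is $\mathbf w\in\mathbf V(\tilde\Omega)$ with $\|\mathbf w\|_{H^1}\le T\|\mathbf r\|$ and $\sigma(\mathbf w,\boldsymbol\lambda)=\langle\mathbf r,\boldsymbol\lambda\rangle$ for all $\boldsymbol\lambda\in\mathbf V(\tilde\Omega)$ vanishing in $O$. This includes all $\boldsymbol\lambda\in\mathbf V$. The trace $\mathbf g$ of $\mathbf w$ on $\Gamma$ has zero flux and is supported in $\overline{\Gamma'}$.

*Step 3: Smoothing of the control.* Mollify $\mathbf g$ at a small scale $\delta$, and restore zero flux with a multiple of a fixed smooth field supported in $\Gamma_c$. This gives $\mathbf g_\delta\in\mathbf G$ with

$$\|\mathbf g_\delta\|_{\mathbf G}\le C\delta^{-1/2}\|\mathbf g\|_{H^{1/2}},\qquad\|\mathbf g_\delta-\mathbf g\|_{L^2(\Gamma)}\le C\delta^{1/2}\|\mathbf g\|_{H^{1/2}}.$$

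Let $\mathbf z$ be the Stokes extension of $\mathbf g_\delta-\mathbf g$ to $\Omega$. Transposition of the $H^2$ estimate gives $\|\mathbf z\|_{L^2(\Omega)}\le C\|\mathbf g_\delta-\mathbf g\|_{L^2(\Gamma)}$. Also $\int_\Omega\nabla\mathbf z:\nabla\mathbf v=0$ for $\mathbf v\in\mathbf V$. Thus $\mathbf w+\mathbf z\in\mathbf W$ satisfies

$$\|\mathbf C'(\mathbf u)(\mathbf w+\mathbf z)-\mathbf r\|\le T\delta^{1/2}\|\mathbf r\|,\qquad\|\mathbf w+\mathbf z\|_{\mathbf W}\le T\delta^{-1/2}\|\mathbf r\|.$$

Choose $\delta^{1/2}=1/(2T)$, repeat the construction on the residual, and sum the geometric series. This proves Theorem 2.2. □

## 3 Construction of the Flows

### 3.1 Stream Functions on a Cylinder

Let $B$ be centered at the origin. For $N=2$, let $X=(X_1,X_2)$ be Cartesian coordinates and put $\rho=1$. For $N=3$, we use axisymmetric fields without swirl. Then $X_2$ is the axial coordinate and $\rho=\rho_0+X_1$ is the distance from the axis. Fix $r_0$ and $\rho_0$ such that $\rho>0$ on $\{|X|\le r_0e^{13}\}$ and this disc, or the solid torus it generates, lies in $B$.

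With $\nabla^\perp=(-\partial_2,\partial_1)$, the field $\mathbf v[\varphi]=\rho^{-1}\nabla_X^\perp\varphi$ is divergence free, and

$$\Delta\mathbf v[\varphi]=\mathbf v[\Delta_X\varphi-\nabla_X\log\rho\cdot\nabla_X\varphi].$$

We look for $\boldsymbol\lambda=\mathbf v[\varphi]$ and $\mathbf u=\mathbf v[\rho\psi]$. In both dimensions, $D(\boldsymbol\lambda)\mathbf u$ is given by the planar formula in the variables $X$.

Introduce conformal coordinates $z=x+iy$ by $X_1+iX_2=r_0e^{-iz}$, and let

$$\Sigma=(\mathbb R/2\pi\mathbb Z)\times(-12,12).$$

From now on derivatives refer to $(x,y)$. The equation $\Delta\boldsymbol\lambda+2D(\boldsymbol\lambda)\mathbf u=\nabla\theta$, pulled back as an identity of one-forms, becomes

$$\mathcal A\varphi+\mathcal B(\varphi,\psi)=\nabla\theta, \tag{11}$$

where

$$\mathcal A\varphi=\rho^{-1}\nabla^\perp\big(|X|^{-2}(\Delta\varphi-\nabla\log\rho\cdot\nabla\varphi)\big),$$

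$$\mathcal B(\varphi,\psi)=\gamma\,\mathcal B_0(\varphi,\psi)+\sum_{|\alpha|+|\alpha'|\le2,\ |\alpha'|\le1}\mathbf c_{\alpha\alpha'}\,\partial^\alpha\varphi\,\partial^{\alpha'}\psi,\qquad \mathcal B_0(\varphi,\psi)=2D(\nabla^\perp\varphi)\nabla^\perp\psi .$$

Here $\gamma=\rho^{-1}|X|^{-2}>0$ and the $\mathbf c_{\alpha\alpha'}$ are fixed smooth functions on $|y|\le13$. The principal part of $\mathcal A$ is $\gamma\nabla^\perp\Delta$.

Keeping the principal parts, freezing $\gamma$ and taking the curl gives the model equation $\Delta^2\varphi+Q(\varphi,\psi)=0$, where

$$Q(\varphi,\psi)=\operatorname{curl}\mathcal B_0=2\varphi_{xy}(\psi_{xx}-\psi_{yy})-2(\varphi_{xx}-\varphi_{yy})\psi_{xy}+\psi_x\Delta\varphi_y-\psi_y\Delta\varphi_x. \tag{12}$$

The operator $Q(\varphi,\cdot)$ is formally symmetric because $D$ is a symmetric matrix. For real functions, with $\partial=\partial_z$ and $\bar\partial=\partial_{\bar z}$,

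$$Q(\varphi,\psi)=-16\operatorname{Im}\bar\partial(\partial^2\varphi\,\bar\partial\psi). \tag{13}$$

The following observation motivates the construction but is not used in the proof. For $\varphi=e^{-ny}\cos nx$ and the flow $\nabla^\perp\psi=(0,m\cos2nx)$,

$$Q(\varphi,\psi)=-2mn^3e^{-ny}(\cos nx-\cos3nx).$$

A slowly varying amplitude $\chi(y)$ produces $\Delta^2(\chi\varphi)\approx4n^2\chi''\varphi$. A flow of size $m$ can therefore bend the amplitude over the length $1/k$, where $k=\sqrt{mn}$. Over this length the mode $n$ can be exchanged for the mode $n+k$. This gives $dn/dy\approx mn$, so the *rate* of decay grows exponentially.

### 3.2 A Neutral Shear Layer

We first need a solution of the model equation which decays in both directions.

**Lemma 3.1** *There are a real even $\Psi\in C_c^\infty(-1,1)$ and a smooth $f:\mathbb R\to\mathbb C$ such that $f(-y)=\overline{f(y)}$,*

$$\Delta^2(fe^{ix})+Q(fe^{ix},\Psi)=0,$$

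*and $f(y)=\beta(y+c_*)e^{-y}$ for $y\ge1$, where $|\beta|=1$ and $\operatorname{Im}c_*\ne0$.*

*Proof.* With $U=\Psi'$, the equation is

$$f''''-2f''+f=2i(Uf')'-iU(f''+f). \tag{14}$$

For odd $U$ it is invariant under $f(y)\mapsto\overline{f(-y)}$. The vector $Y=(f,f',f'',f'''-2iUf')$ satisfies $Y'=(S_0+US_1)Y$ with constant matrices, where

$$S_1Y=(0,\,0,\,2iY_2,\,-i(Y_1+Y_3)),\qquad S_1^3=0.$$

Take $U=a\,(\iota_\delta(y-\frac12)-\iota_\delta(y+\frac12))$, where $\iota_\delta$ is an even mollifier of width $\delta$ and $a\in\mathbb R$. As $\delta\to0$, the transfer matrix across $y=\frac12$ tends to $e^{aS_1}$, locally uniformly in $a$.

Put $t=y-\frac12$. For $(A_0,A_1)\in\mathbb C^2$, let $f$ be the solution which equals $(A_0+(A_0+A_1)t)e^{-t}$ for $y\ge1$. Near $y=0$ it has the form $\ell_-(y)e^{-y}+\ell_+(y)e^y$ with affine $\ell_\pm$. It satisfies $f(-y)=\overline{f(y)}$ on $\mathbb R$ if and only if the affine function

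$$d(y)=e^{-1/2}\big(\ell_-(y)-\overline{\ell_+(-y)}\big)$$

vanishes at $y=\pm\frac12$.

We compute $d$ in the limit $\delta=0$. Let $P=(1+ia/2)A_1$. At $t=0$ the functions $f,f'$ are continuous, while $f''$ and $f'''$ jump by $J_2=2iaA_1$ and $J_3=2iaP$. For $|y|<\frac12$ this gives

$$f=\Big(A_0(1+t)+A_1t+\frac{J_2t-J_3(1+t)}4\Big)e^{-t}-\frac{J_2t+J_3(t-1)}4\,e^{t}.$$

Consequently

$$d(-\tfrac12)=-P+\frac{ia}{2e}\bar P,\qquad d(\tfrac12)=A_0-\frac{J_3}4-\frac{\bar J_2+2\bar J_3}{4e}.$$

The real linear map $(A_1,A_0)\mapsto(d(-\frac12),d(\frac12))$ has determinant $(1+a^2/4)(1-a^2/(4e^2))$. This changes sign at $a=2e$. There, a nonzero element of the kernel satisfies $P=i\bar P\neq0$ and

$$A_1=\frac P{1+ie},\qquad A_0=P\Big(ie-2-\frac1{1-ie}\Big),\qquad \operatorname{Im}\frac{A_0}{A_1}=-e-\frac{2e}{1+e^2}\neq0 .$$

For small $\delta>0$ the determinant therefore has a zero $a_\delta$, with $a_\delta\to2e$. The corresponding unit null vectors accumulate only at null vectors of the limit map. Hence they satisfy $\operatorname{Im}(A_0\bar A_1)\ne0$ for small $\delta$. It follows that $A_0+A_1\ne0$ and that $c_*=A_0/(A_0+A_1)-\frac12$ is not real.

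Multiply $f$ by a positive number to obtain $|\beta|=1$, and set $\Psi(y)=\int_{-\infty}^yU$. □

We write $\Phi_c=\operatorname{Re}(f(y)e^{ix})$.

### 3.3 Uniqueness for the Dual System

**Lemma 3.2** *Let $\ell\not\equiv0$ be a complex valued affine function of $(x,y)$, and let $\Phi=\operatorname{Re}(\ell e^{iz})$. Let $\eta$ be a smooth real solution of*

$$\Delta^2\eta=0,\qquad Q(\Phi,\eta)=0 .$$

*Then $\eta$ is constant in each of the following cases.*

*(a) The equations hold on $\mathbb R^2$, and $e^{-y}\nabla\eta$ is a tempered distribution.*

*(b) The equations hold on a half plane, and $\ell=\beta(y+c_*)$ with $|\beta|=1$, $\operatorname{Im}c_*\ne0$.*

*Proof.* We have $\partial^2\Phi=-\frac12Ze^{iz}$ with $Z=\ell-2i\partial\ell\not\equiv0$. Put

$$v=\bar\partial\eta,\qquad H=\bar\partial(Zv),\qquad \omega=\partial v=\tfrac14\Delta\eta .$$

By (13), $G=e^{iz}H$ is real. The function $\omega$ is real and harmonic.

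(a) Since $\Delta^2v=0$, the Fourier transform of $e^{-y}v$ is supported in the two points $(\pm1,0)$. Thus $v=P_+e^{i\bar z}+P_-e^{-iz}$ with polynomials $P_\pm$ in $(x,y)$, and

$$G=e^{2ix}(\bar\partial+i)(ZP_+)+\bar\partial(ZP_-).$$

This is real only if $(\bar\partial+i)(ZP_+)=0$. Since $\bar\partial+i$ is injective on polynomials, $P_+=0$. Then $\omega=e^{-iz}(\partial-i)P_-$, which is real only if $P_-=0$.

(b) After a translation in $x$ we have $\beta=1$ and $Z=y+c_*-1$. Direct differentiation gives

$$H=Z\bar\partial v+\tfrac i2v,\qquad \partial H=Z\bar\partial\omega-\tfrac i2\bar\partial v+\tfrac i2\omega,\qquad\partial^2H=\tfrac i2\partial\omega-i\bar\partial\omega. \tag{15}$$

Hence $\bar\partial\partial^3H=0$, that is, $(\partial-i)^3\bar\partial G=0$. By conjugation, $(\bar\partial+i)^3\partial G=0$.

It follows that $G_0=(\partial-i)^3(\bar\partial+i)^3G$ is a real constant, and that $G_0=i^3(\partial-i)^3G$. Thus $G-G_0$ is annihilated by $(\partial-i)^3$ and, by conjugation, by $(\bar\partial+i)^3$. Therefore $G=G_0+e^{-2y}P$, where $P$ is a real polynomial of degree at most two in each of $z,\bar z$. Equivalently,

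$$H=G_0e^{-iz}+Pe^{-i\bar z}.$$

The last identity in (15) now reads

$$\tfrac i2\partial\omega+G_0e^{-iz}=i\bar\partial\omega+(\partial^2P)e^{-i\bar z}.$$

The left side is holomorphic and the right side is antiholomorphic, so both equal a constant $c_1$. Since $\bar\partial\omega=\overline{\partial\omega}$,

$$-2iG_0e^{i\bar z}+2i\bar c_1=i(\partial^2P)e^{-i\bar z}-ic_1 .$$

This forces $G_0=c_1=0$. Hence $\omega$ is constant and $H=Pe^{-i\bar z}$.

The first two identities in (15) give $\bar\partial v=\omega+2i\partial H$ and $v=2iZ\omega+Se^{-i\bar z}$ with a polynomial $S$. By the first formula the purely polynomial part of $\bar\partial v$ is $\omega$, and by the second it is $-\omega$. So $\omega=\partial v=0$. Consequently $S=S(\bar z)$ and

$$P=Z(S'-iS)+\tfrac i2S .$$

Suppose $S\ne0$, with leading term $S_{\rm top}$. The homogeneous part of $P$ of highest degree is $-iyS_{\rm top}(\bar z)$. It is real only if $S=is_0$ with a real constant $s_0\ne0$. But then $P=s_0(Z-\frac12)$ is not real, because $\operatorname{Im}c_*\ne0$. Hence $v=0$. □

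### 3.4 An Approximate Solution

Let $\Lambda\ge e$ and let $q$ be a large number. In § 3.4 and § 3.5 all constants are independent of $q$ and $\Lambda$, and all estimates refer to $|y|\le13$. Define

$$m(n)=\min\{\log\Lambda,\ 1+\log_+^2(\Lambda/n)\}$$

and

$$n_0=\lceil q\log\Lambda\rceil,\qquad k_j=\Big\lceil\sqrt{n_jm(n_j)}\,\Big\rceil,\qquad n_{j+1}=n_j+k_j,\qquad \varepsilon_j=k_j/n_j .$$

The function $m\ge1$ is nonincreasing and $nm(n)$ is nondecreasing. Therefore

$$m(n_j)\le\varepsilon_j^2n_j\le4m(n_j),\qquad n_j\le k_j^2,\qquad\varepsilon_j\le2q^{-1/2},\qquad k_j\le k_{j+1}\le2k_j. \tag{16}$$

Set $(n_{-1},k_{-1},\varepsilon_{-1})=(n_0,k_0,\varepsilon_0)$. Define nodes and cells by

$$y_{-1}=0,\qquad y_{j+1}=y_j+1/k_j,\qquad I_j=[y_j,y_{j+1}).$$

On $I_j$ we use the variable $t=k_j(y-y_j)$. Let $n,k,\varepsilon$ be the even step functions of $y$ which equal $n_j,k_j,\varepsilon_j$ on $I_j$, and let $h(y)=\int_0^{|y|}n$.

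Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,\frac1{20}]$, $\chi=1$ on $[\frac{19}{20},\infty)$, and $\chi(t)=t$ on $[\frac1{10},\frac9{10}]$. Put

$$F=\begin{cases}(1-\chi(2t-1))(t+\varepsilon_0c_*)+\chi(2t-1),&y\in I_{-1},\\ 1-\chi(t)+\chi(t)\,e^{1-t+ik_jx},&y\in I_j,\ j\ge0.\end{cases}$$

The approximate solution is $\psi^0=\Psi(n_0y)$ and

$$\varphi^0=\begin{cases}\varepsilon_0\Phi_c(n_0x,n_0y),&|y|\le y_0/2,\\ \operatorname{Re}\big(\beta e^{in_jx-h(y)}F\big),&y\in I_j,\ y\ge1/n_0,\end{cases} \tag{17}$$

extended by $\varphi^0(-x,-y)=\varphi^0(x,y)$. By Lemma 3.1 the two formulas agree where both apply.

We may also write $\varphi^0=\operatorname{Re}\sum_{j\ge0}v_j$ with $v_j=f_j(y)e^{in_jx}$. For $y\ge1/n_0$,

$$f_j=\beta\chi_j(y)e^{-h(y_j)-n_j(y-y_j)}.$$

The amplitude $\chi_j$ is supported in $I_{j-1}\cup I_j$, equals one near $y_j$, and satisfies $|\chi_j^{(l)}|\le C_lk_j^l$. For $j\ge1$ it is a smoothed hat function. Only $v_j$ is present near $y_j$, and $\varphi^0$ is smooth.

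The definition of $F$ shows that for large $q$:

$$\begin{gathered}\text{If }|F|<\tfrac14,\text{ then }\tfrac1{10}<t<\tfrac9{10}\ \ (j\ge0)\ \text{ or }\ t<\tfrac12\ \ (j=-1),\\ \text{and in both cases }|\nabla F|\ge k/10 .\end{gathered}\tag{18}$$

Thus two modes can cancel only where their amplitudes are affine, that is, where both are biharmonic.

Extend $|F|$ by the same point reflection. The local size of $\varphi^0$ is measured by the weight

$$W=e^{-h}(|F|+\varepsilon).$$

For a point $p$ and a function $v$, write $v_p(\zeta)=v(p+\zeta/n(p))$.

A cell is $1/\varepsilon\ge q^{1/2}/2$ units long on its own scale. The function $|F|$ is continuous across the nodes, and $|\nabla^lF|\le C_lk^l$ on each cell. Let $p'=p+\zeta/n(p)$ with $|\zeta|\le4q^{1/4}$, and denote the ordinates of $p,p'$ by $y,y'$. For large $q$ it follows that $n(p')/n(p)$ and $\varepsilon(p')/\varepsilon(p)$ lie in $[\frac12,2]$, and that

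$$\frac1{C(1+|\zeta|)}\le\frac{W(p')}{W(p)}\,e^{\,n(p)(|y'|-|y|)}\le C(1+|\zeta|). \tag{19}$$

**Lemma 3.3** *Consider any sequence of triples $(q,\Lambda,p)$ with $q\to\infty$ and $p\in\overline\Sigma$. Along a subsequence, $(\varphi^0_p/W(p),\psi^0_p)$ converges in $C^\infty_{\rm loc}(\mathbb R^2)$ to a pair $(\Phi_\infty,\Psi_\infty)$ of one of two types.*

*(i) If $n_0|y(p)|\to\infty$, the limit is $(\operatorname{Re}(\ell e^{iz}),0)$ with $\ell\not\equiv0$ affine, after the reflection $\zeta\mapsto-\zeta$ if $y(p)<0$.*

*(ii) If $n_0|y(p)|$ is bounded, the limit is a translate of $(c\,\Phi_c,\Psi)$ with $c>0$.*

*Proof.* In case (ii), $W(p)$ is comparable to $\varepsilon_0$, and the first line of (17) applies.

In case (i) assume $y(p)>0$. If the rescaled distance from $p$ to a node $y_j$, $j\ge0$, stays bounded, then only the mode $v_j$ with amplitude one is seen. The limit has a constant $\ell\ne0$.

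Otherwise every bounded set of $\zeta$ eventually corresponds to points of one cell. Consider $F_p/(|F(p)|+\varepsilon(p))$. Its value and gradient at the origin are bounded. By (18) they do not both tend to zero. Its higher derivatives are $O(\varepsilon)$. A subsequence therefore converges to a nonzero affine function, and the second line of (17) gives the assertion. □

**Lemma 3.4** *There is a smooth $\theta^0$ such that $\mathbf E^0=\mathcal A\varphi^0+\mathcal B(\varphi^0,\psi^0)-\nabla\theta^0$ satisfies*

$$|\nabla^l\mathbf E^0|\le C_l\,n^{3+l}\varepsilon^2W,\qquad l\ge0 .$$

*Proof.* Fix $j$ and abbreviate $n=n_j$, $k=k_j$. In this proof, $O(M)$ denotes a function whose derivatives of each order $l\ge0$ are bounded by $C_lMn^le^{-h}$. Both in the shear layer and outside it,

$$f_j=O(1),\qquad f_j''-n^2f_j=O(nk).$$

We have $\mathcal Av_j=\rho^{-1}e^{inx}(-G_y,\ inG+G_x)$, where

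$$G=|X|^{-2}(f_j''-n^2f_j)+c_1nf_j+c_2f_j'$$

and $c_1,c_2$ are fixed smooth functions. Derivatives in $x$ fall only on these coefficients. Hence $G_x=O(nk)$, $G_y=O(n^2k)$, $G_{xy}=O(n^2k)$, and

$$G_{yy}-n^2G=|X|^{-2}(\partial_y^2-n^2)^2f_j+O(n^2k).$$

With $\mathbf e_2=(0,1)$ it follows that

$$\mathcal Av_j-\nabla\Big(\frac{i\,G_ye^{inx}}{n\rho}\Big)=\frac{\gamma}{in}\,\Delta^2v_j\ \mathbf e_2+O(nk).$$

On the support of $\psi^0$ only $v_0=O(\varepsilon_0)$ is present. Write $\mathcal B_0(v_0,\psi^0)=e^{inx}(b_1(y),b_2(y))$. This is $O(n^2k)$, and the other terms of $\mathcal B$ are $O(nk)$. Thus

$$\mathcal B(v_0,\psi^0)-\nabla\Big(\frac{\gamma b_1e^{inx}}{in}\Big)=\frac\gamma{in}\,Q(v_0,\psi^0)\,\mathbf e_2+O(nk).$$

Let $\theta^0$ be the real part of the sum of all these potentials. Since at most two modes overlap,

$$\mathbf E^0=\operatorname{Re}\sum_j\frac{\gamma}{in_j}\big(\Delta^2v_j+Q(v_j,\psi^0)\big)\mathbf e_2+O(nk).$$

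The remainder has the required bound, because $nk\le k^3=n^3\varepsilon^3$ and $\varepsilon e^{-h}\le W$.

The sum vanishes for $|y|\le y_0/2$ by Lemma 3.1. For $y>y_0/2$ we use

$$(\partial_y^2-n^2)^2(\chi_je^{-ny})=e^{-ny}(\partial_y-2n)^2\chi_j'' .$$

This shows that the sum is $O(nk^2)=O(n^3\varepsilon^2)$. By (18) it vanishes where $|F|<\frac14$, and at all other points $e^{-h}\le4W$. The region $y<-y_0/2$ is treated in the same way. □

### 3.5 Correction to an Exact Solution

Choose a maximal set $\mathcal P\subset\overline\Sigma$ for which the discs of radius $1/(8n(p))$ about its points are disjoint. Let $B_p$ be the disc of radius $1/n(p)$ about $p$. The discs $B_p$ have bounded overlap, and the concentric discs of half the radius cover $\overline\Sigma$. Choose $\vartheta^p\in C_c^\infty(B_p)$ with $\sum\vartheta^p=1$ near $\overline\Sigma$ and $|\nabla^l\vartheta^p|\le C_ln(p)^l$.

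Let $\mathbb D$ be the unit disc. For functions on $\bigcup B_p$ define

$$\|(\varphi,\psi)\|_{\mathcal X}=\max_{p\in\mathcal P}\Big(\frac{\|\varphi_p\|_{H^6(\mathbb D)}}{(\varepsilon^2W)(p)}+\frac{\|\psi_p\|_{H^4(\mathbb D)}}{\varepsilon(p)^2}\Big),\qquad\|\mathbf E\|_{\mathcal Y}=\max_{p\in\mathcal P}\frac{\|\mathbf E_p\|_{H^3(\mathbb D)}}{(n^3\varepsilon^2W)(p)} .$$

Lemma 3.4 and (19) give $\|\mathbf E^0\|_{\mathcal Y}\le C$. The linearization of (11) with respect to both unknowns is

$$\mathcal L(\varphi,\psi)=\mathcal A\varphi+\mathcal B(\varphi,\psi^0)+\mathcal B(\varphi^0,\psi).$$

We write $\mathbf E\equiv\mathbf E'$ if $\int(\mathbf E-\mathbf E')\cdot\mathbf w\,dx\,dy=0$ for all divergence free $\mathbf w\in C_c^\infty(\Sigma)^2$.

**Lemma 3.5** *There are $q_0$ and $C$ such that for $q\ge q_0$, $\Lambda\ge e$ and $\mathbf E\in\mathcal Y$ there exists $\Xi\in\mathcal X$ with $\mathcal L\Xi\equiv\mathbf E$ and $\|\Xi\|_{\mathcal X}\le C\|\mathbf E\|_{\mathcal Y}$.*

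*Proof. Step 1: Reduction to a dual estimate.* For $p\in\mathcal P$, associate with $(\hat\varphi,\hat\psi)$ the pair $(\varphi,\psi)$ given by

$$\varphi_p=(\varepsilon^2W)(p)\,\hat\varphi,\qquad\psi_p=\varepsilon(p)^2\,\hat\psi. \tag{20}$$

Define the rescaled operator $\mathcal L^p$ by $(\mathcal L(\varphi,\psi))_p=(n^3\varepsilon^2W)(p)\,\mathcal L^p(\hat\varphi,\hat\psi)$. For a divergence free $\mathbf w\in C_c^\infty(\Sigma)^2$ put $\mathbf w^p=(n\varepsilon^2W)(p)\,\mathbf w_p$, so that

$$\int\mathcal L(\varphi,\psi)\cdot\mathbf w\,dx\,dy=\int\mathcal L^p(\hat\varphi,\hat\psi)\cdot\mathbf w^p\,d\zeta. \tag{21}$$

Let $a_p=\|\mathbf w^p\|_{H^{-3}(\mathbb D)}$. Let $d_p$ be the norm of (21) as a functional of $(\hat\varphi,\hat\psi)\in H_0^6(\mathbb D)\times H_0^4(\mathbb D)$. We claim that for large $q$ and all such $\mathbf w$,

$$\sum_pa_p\le C\sum_pd_p. \tag{22}$$

Assume (22). The partition of unity gives

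$$\Big|\int\mathbf E\cdot\mathbf w\Big|\le C\|\mathbf E\|_{\mathcal Y}\sum_p a_p\le C\|\mathbf E\|_{\mathcal Y}\sum_p d_p .$$

Apply the Hahn–Banach theorem in the $\ell^1$ sum, over $p$, of the spaces $H^{-6}(\mathbb D)\times H^{-4}(\mathbb D)$. It yields one pair in $H^6_0(\mathbb D)\times H^4_0(\mathbb D)$ for each $p$, of norm at most $C\|\mathbf E\|_{\mathcal Y}$, such that the expressions (21) add up to $\int\mathbf E\cdot\mathbf w$ for every $\mathbf w$. The sum of the associated pairs (20) is the required $\Xi$.

*Step 2: Choice of a point.* If (22) fails, there is a sequence of triples $(q,\Lambda,\mathbf w)$ and of numbers $\delta>0$ with $q\to\infty$, $\delta\to0$, and

$$\sum d_p\le\delta\sum a_p,\qquad\sum a_p>0 .$$

Let $\varrho(p,p')=n(p)\operatorname{dist}(p,p')$. Put $K(p,p')=(1+\varrho)^{-3}$ if $\varrho\le q^{1/4}$, and $K(p,p')=0$ otherwise. Since the points are separated, $\sum_pK(p,p')\le C$. Hence

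$$\sum_p\sum_{p'}K(p,p')(a_{p'}+d_{p'}/\delta)\le2C\sum_pa_p .$$

There is therefore a point $p$ with $a_p>0$ for which the inner sum is at most $3Ca_p$. For this point,

$$a_{p'}+d_{p'}/\delta\le C(1+\varrho(p,p'))^3a_p\qquad\text{if }\varrho(p,p')\le q^{1/4}. \tag{23}$$

Set $\hat{\mathbf w}=\mathbf w^p/a_p$. It is divergence free and has norm one in $H^{-3}(\mathbb D)$.

*Step 3: Passage to the limit.* Pass to a subsequence as in Lemma 3.3, with $\gamma(p)\to\gamma_\infty>0$. In case (i), reflect the rescaled variables if necessary. Since $n(p)\to\infty$, the lower order terms disappear in the limit. The coefficients of $\mathcal L^p$ converge in $C^\infty_{\rm loc}$ to those of $\gamma_\infty\mathcal L^\infty$, where

$$\mathcal L^\infty(\hat\varphi,\hat\psi)=\nabla^\perp\Delta\hat\varphi+\mathcal B_0(\hat\varphi,\Psi_\infty)+\mathcal B_0(\Phi_\infty,\hat\psi).$$

By (19), (23) and the partition of unity, $\hat{\mathbf w}$ is bounded in $H^{-3}_{\rm loc}(\mathbb R^2)$, and $(\mathcal L^p)^*\hat{\mathbf w}\to0$ in $H^{-6}_{\rm loc}\times H^{-4}_{\rm loc}$. This remains true if $p$ is near $\partial\Sigma$, because $\sum\vartheta^{p'}=1$ near the support of $\mathbf w$. It follows that $(\mathcal L^\infty)^*\hat{\mathbf w}\to0$ in the same space. In case (i), the same estimates give, for each fixed $\zeta=(\zeta_1,\zeta_2)$,

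$$\limsup\|\hat{\mathbf w}\|_{H^{-3}(\zeta+\mathbb D)}\le C(1+|\zeta|)^4e^{\zeta_2}. \tag{24}$$

A subsequence of $\hat{\mathbf w}$ converges strongly in $H^{-4}_{\rm loc}$. The first component of $(\mathcal L^\infty)^*\hat{\mathbf w}$ is $-\Delta\operatorname{curl}\hat{\mathbf w}$ plus terms of order at most two. Hence $\Delta^2\hat{\mathbf w}=\nabla^\perp\Delta\operatorname{curl}\hat{\mathbf w}$ converges in $H^{-7}_{\rm loc}$. By interior elliptic estimates, $\hat{\mathbf w}$ converges strongly in $H^{-3}_{\rm loc}$.

The limit is thus a *nonzero* field $\nabla^\perp\eta$. Denote the rescaled variables by $(x,y)$ again, and let $U_\infty=\Psi_\infty'$. By (12) and the symmetry of $Q(\Phi_\infty,\cdot)$, the equation $(\mathcal L^\infty)^*\nabla^\perp\eta=0$ reads

$$\Delta^2\eta+U_\infty\Delta\eta_x-U_\infty''\eta_x=0,\qquad Q(\Phi_\infty,\eta)=0 .$$

In particular $\eta$ is smooth.

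*Step 4: Contradiction.* In case (i), $U_\infty=0$, and (24) shows that $e^{-y}\nabla\eta$ is tempered. By Lemma 3.2(a), $\eta$ is constant.

In case (ii), Lemma 3.2(b) shows that $\eta$ is constant, say zero, on a half plane above the shear layer. The vector $V=(\eta,\Delta\eta)$ satisfies $|\Delta V|\le C(|V|+|\nabla V|)$ on $\mathbb R^2$. A solution of this inequality which vanishes on an open set vanishes identically [1].

In both cases $\nabla^\perp\eta=0$, a contradiction. This proves (22). □

**Lemma 3.6** *For sufficiently large $q$ and all $\Lambda\ge e$ there is $\Xi\in\mathcal X$ with $\|\Xi\|_{\mathcal X}\le C$ such that $(\varphi,\psi)=(\varphi^0,\psi^0)+\Xi$ solves (11) on $\Sigma$ for some single valued $\theta$.*

*Proof.* Regard $\mathcal B$ as a quadratic map of the pair $\Xi$. Since $H^3(\mathbb D)$ is an algebra and $\varepsilon^2\le4/q$,

$$\|\mathcal B(\Xi)-\mathcal B(\Xi')\|_{\mathcal Y}\le Cq^{-1}(\|\Xi\|_{\mathcal X}+\|\Xi'\|_{\mathcal X})\|\Xi-\Xi'\|_{\mathcal X}.$$

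Put $\Xi_0=0$, and use Lemma 3.5 to solve successively

$$\mathcal L\Xi_1\equiv-\mathbf E^0,\qquad\mathcal L(\Xi_{i+1}-\Xi_i)\equiv\mathcal B(\Xi_{i-1})-\mathcal B(\Xi_i).$$

We have $\|\Xi_1\|_{\mathcal X}\le C$. For large $q$, induction shows that each increment is at most half the preceding one. The limit satisfies $\mathbf E^0+\mathcal L\Xi+\mathcal B(\Xi)\equiv0$, that is, $\mathcal A\varphi+\mathcal B(\varphi,\psi)\equiv0$. A field which annihilates all compactly supported divergence free fields is a gradient, by de Rham's theorem. □

### 3.6 Proof of Theorem 2.1

Fix $q$ large. Take $\Lambda$ so large that $n_0\le\Lambda$, and let $\varphi,\psi,\theta$ be given by Lemma 3.6.

*Growth of the frequencies.* By (16) and the monotonicity of $m$,

$$y_{j+1}-y_j\le\frac{\varepsilon_j}{m(n_j)}\le2\int_{n_j}^{n_{j+1}}\frac{dn}{n\,m(n)},\qquad j\ge0 .$$

Let $j_*$ be the first index $j\ge0$ with $n_j\ge\Lambda$. Then $n_{j_*}\le2\Lambda$ and

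$$y_{j_*}\le1+2\int_1^{2\Lambda}\frac{dn}{n\,m(n)}\le1+2\Big(1+\frac\pi2+\log2\Big)<8 .$$

For $j\ge j_*$ we have $m(n_j)=1$, and hence $\log(n_{j+1}/n_j)\le4(y_{j+1}-y_j)$. Consequently

$$n\le C\Lambda\ \text{ for }|y|\le13,\qquad h\ge2\Lambda\ \text{ for }|y|\ge10. \tag{25}$$

*Localization.* Let $\vartheta(y)$ be a fixed smooth function equal to one for $|y|\le10$ and to zero for $|y|\ge11$. Let $c_\pm=\theta(0,\pm10)$. Define

$$\boldsymbol\lambda=\mathbf v[\vartheta\varphi],\qquad\mathbf u=\mathbf v[\rho\vartheta\psi],\qquad\tilde\theta=\vartheta\theta+(1-\vartheta)c_\pm-c_+\quad(\pm y\ge0).$$

The two fields extend by zero to divergence free fields with compact support in $B$. The function $\tilde\theta$ is constant near $X=0$ and vanishes for $|X|\ge r_0e^{11}$, so it also has compact support in $B$.

*The defect.* By (11), the defect formed with $\tilde\theta$ is supported in $10\le|y|\le11$. There, by (17), (25) and $\|\Xi\|_{\mathcal X}\le C$, the derivatives of $\varphi$ up to order three are bounded by $C\Lambda^3e^{-2\Lambda}$, and $|\psi|+|\nabla\psi|\le C\Lambda$. Equation (11) then bounds $|\nabla\theta|$ and $|\theta-c_\pm|$ by $C\Lambda^4e^{-2\Lambda}$. Thus

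$$\|\mathbf d\|_{L^2}\le C\Lambda^4e^{-2\Lambda}.$$

Fix a small closed disc on which $\nabla\Phi_c\ne0$. On this disc, $\varepsilon_0^{-1}\varphi(\cdot/n_0)$ differs from $\Phi_c$ by $O(1/q)$ in $C^1$. The Dirichlet integral is scale invariant in two variables. Therefore, if $q$ was fixed large enough,

$$\|\boldsymbol\lambda\|_{L^2}\ge c\,\varepsilon_0\ge c\,\Lambda^{-1/2}.$$

Divide $\boldsymbol\lambda$ and $\tilde\theta$ by $\|\boldsymbol\lambda\|_{L^2}$. For large $\Lambda$ the defect is then at most $\frac12e^{-\Lambda}$.

*Size of the flow.* The contribution of $\psi^0$ to $\mathbf u$ is bounded by $Cn_0\le C\log\Lambda$, and its gradient by $C\log^2\Lambda$. It therefore satisfies (6).

Let $\mathbf u'$ be the contribution of $\psi-\psi^0$. The imbedding $H^4(\mathbb D)\subset C^2(\overline{\mathbb D})$ and (16) give

$$|\mathbf u'|\le C\varepsilon^2n\le Cm(n)\le C\log\Lambda,\qquad|\nabla\mathbf u'|\le Cn\,m(n).$$

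For two points $p,p'$ at distance less than $\max\{1/n(p),1/n(p')\}$ use the second bound, and otherwise use the first. With (25) this yields

$$\|\mathbf u'\|_{C^{0,s}}\le C\sup_{1\le n\le C\Lambda}n^s\big(1+\log_+^2(\Lambda/n)\big)\le C_s\Lambda^s .$$

Finally, mollify $\mathbf u,\boldsymbol\lambda,\tilde\theta$ in $\mathbb R^N$ at a sufficiently small scale and normalize again. This preserves (6), the divergence conditions and the compact support in $B$. It changes the defect arbitrarily little in $L^2$. Theorem 2.1 is proved. □

## 4 Application to Control Problems

At a point satisfying the first order optimality conditions for (1)–(3), the Lagrange multiplier is bounded in $\mathbf V$ by $\nu^{-1}\mathcal K(\mathbf u)\|\mathcal J'\|_{\mathbf W'}$. The first application shows that multipliers of doubly exponential size do occur.

**Theorem 4.1** *Let $\Gamma$ be smooth, $\mathbf b=0$, $\alpha>0$, and*

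$$\mathcal J(\mathbf u,\mathbf g)=\tfrac12\|\mathbf u-\mathbf u_d\|_{L^2}^2+\tfrac\alpha2\|\mathbf g\|^2_{\mathbf G}.$$

*For every large $R$ there are smooth data $\mathbf f,\mathbf u_d$ and a feasible point $(\mathbf u,0)$ with $\|\mathbf u\|_{L^\infty}\le\nu R$ and $\|\mathbf u-\mathbf u_d\|_{L^2}=1$ which satisfies the first order conditions. Its Lagrange multiplier is unique and obeys*

$$\|\boldsymbol\lambda_*\|_{L^2}\ge\nu^{-1}\exp(e^{cR}).$$

*Proof.* Take $\mathbf u,\boldsymbol\lambda,\mathbf d$ from Theorem 2.1 with $B\subset\Omega$ and $\Lambda=e^{cR}$. Put $\mathbf f=-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u$. By Theorem 2.2, $\mathbf C'(\mathbf u)$ is surjective. Hence multipliers are unique, and (8) shows that $\mathbf d\ne0$.

Set $\mathbf u_d=\mathbf u+\mathbf d/\|\mathbf d\|_{L^2}$ and $\boldsymbol\lambda_*=\boldsymbol\lambda/\|\mathbf d\|_{L^2}$. By (8),

$$(\mathbf u-\mathbf u_d,\mathbf w)_{L^2}+\langle\mathbf C'(\mathbf u)\mathbf w,\boldsymbol\lambda_*\rangle=0\qquad\forall\,\mathbf w\in\mathbf W .$$

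This is the first order condition at $\mathbf g=0$. The bound follows from (7). □

We do not assert that this stationary point is a local minimizer.

The second application concerns the evolution problem

$$\partial_t\mathbf w-\nu\Delta\mathbf w+(\mathbf u\cdot\nabla)\mathbf w+(\mathbf w\cdot\nabla)\mathbf u+\nabla p=1_O\,\mathbf h,\qquad\operatorname{div}\mathbf w=0,\qquad\mathbf w|_\Gamma=0, \tag{26}$$

whose null controllability for bounded $\mathbf u$ is studied in [7].

**Theorem 4.2** *Let $O\subset\Omega$ be open with $\Omega\setminus\overline O\neq\emptyset$. For every large $R$ there are a steady, smooth, divergence free $\mathbf u$ with $\|\mathbf u\|_{L^\infty}\le\nu R$ and an initial value of $L^2$ norm one with the following property. For every $T>0$, each control which steers (26) to $\mathbf w(T)=0$ satisfies*

$$1+\|\mathbf h\|_{L^1(0,T;L^2)}\ge\frac1{\nu T}\exp\Big(e^{cR}-\frac{\nu TR^2}4\Big).$$

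*Proof.* Apply Theorem 2.1 with $\Lambda=e^{cR}$ in a ball $B\subset\Omega\setminus\overline O$, and take $\mathbf w(0)=\boldsymbol\lambda$. Testing (26) with $\boldsymbol\lambda$ gives $\frac d{dt}(\mathbf w,\boldsymbol\lambda)=-(\mathbf d,\mathbf w)$. Hence

$$1\le\nu Te^{-\Lambda}\sup_t\|\mathbf w(t)\|_{L^2}.$$

Testing with $\mathbf w$ and using (5) gives

$$\sup_t\|\mathbf w(t)\|_{L^2}\le e^{\nu TR^2/4}\big(1+\|\mathbf h\|_{L^1(0,T;L^2)}\big).$$

The two inequalities imply the assertion. □

## 5 Conclusions

On smooth domains the linearized constraint of the Dirichlet boundary control problem is surjective at every bounded divergence free velocity field in $\mathbf H^1$. In the worst case, its best solvability constant is doubly exponential in $\|\mathbf u\|_{L^\infty}/\nu$. The second exponential produced by the Carleman method is therefore a property of the equations. Hölder continuity of exponent $s\le1/2$ reduces the growth to a single exponential with the sharp power $1/s$.

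For $1/2<s\le1$ our bounds place that power between $1/s$ and $2$. In terms of $\|\nabla\mathbf u\|_{L^2}/\nu$ we have proved only an exponential lower bound. Our flows require a body force, and we do not know the worst case among flows driven by boundary data alone.
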